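\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\PH}{P^{\mathrm H}}
\newcommand{\PV}{P^{\mathrm V}}

\title{A Uniform Gap in Shannon Capacity for Connected Noncomplete
$\alpha$-Critical Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The private pairs in Gao's construction~\cite{gao2026} are critical
edges when the code is a maximum independent set.  We ask how much
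Shannon capacity such edges force in an arbitrary graph.  We prove that
\[
\Theta(G)\geq\alpha(G)+\tfrac1{10}
\]
whenever two critical edges form an induced path, and hence for every
connected noncomplete $\alpha$-critical graph.  Under the induced-path
hypothesis, no constant above $3-2\sqrt2$ is possible.  A path of $m$
critical edges between nonadjacent vertices forces a positive gap
depending only on $m$, and the complement of $C_{2m+1}$ is extremal up
to a logarithmic factor.  We also determine, within a factor of $20$,
the gain guaranteed by a Gao gadget whose parameters satisfy $s=a$ and
$1\leq t\leq\min(h,v)$.
\end{abstract}

\section{Introduction}

All graphs are finite and simple.  Two vertices are \textit{confusable}
if they are equal or adjacent.  The strong power $G^d$ has the words of
length $d$ as its vertices, and two words are confusable when their
letters are confusable in every position.  With $\alpha$ denoting the
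independence number, the Shannon capacity~\cite{shannon1956} is
\[
\Theta(G)=\sup_{d\geq1}\alpha(G^d)^{1/d}.
\]

A \textit{private pair} for an independent set $I$ is an edge $rq$ such
that $r$ is the only point of $I$ confusable with $q$.  Itty, Rosin,
Carstensen, and Reichman~\cite{itty2026} improved the lower bound on
$\Theta(C_7)$ using eight private pairs of the code of Polak and
Schrijver~\cite{polak2019}.  Gao~\cite{gao2026} turned their
construction into a recursion on \textit{gadgets}.  A gadget has a code
of size $a$, a family of $t$ private pairs split into two transversals,
and an auxiliary independent set of size $s$.  Of the auxiliary points,
$h$ are confusable with the first transversal, $v$ with the second, $o$
with neither, and none with both.  Later work has refined the recursion
for particular odd cycles~\cite{bpz2026,tandon2026,pulikkoonattu2026}.

An edge is \textit{critical} if deleting it increases $\alpha$, and a
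graph is \textit{$\alpha$-critical} if all its edges are critical.  The
critical edges are exactly the private pairs of maximum independent
sets.  Two critical edges forming an induced path supply a gadget with
$a=s=\alpha(G)$ and $t=v=1$.  One application of Gao's product then
gives $\Theta(G)\geq\sqrt{\alpha(G)^2+1}$, a gain of about
$1/(2\alpha(G))$.  Iterating the product gains at most $1/(h+1)$
(Remark~\ref{rem:gao}), and $h$ can be as large as $\alpha(G)-1$.

This note asks whether the true gain can tend to zero as the graph
grows.  Our main result is that it cannot.

\begin{theorem}\label{thm:main}
If two critical edges of $G$ form an induced path, then
\[
\Theta(G)\geq\alpha(G)+\frac1{10}.
\]
In particular, this holds for every connected $\alpha$-critical graph
that is not complete.  In the first assertion, $1/10$ cannot be replaced
by any number greater than $3-2\sqrt2=0.1715\ldots$.
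\end{theorem}

For longer paths the natural comparison is with complements of odd
cycles.  Put
\[
\eps_m=\Theta\bigl(\overline{C}_{2m+1}\bigr)-2\qquad(m\geq2).
\]
Bohman and Holzman~\cite{bohman2003} proved that $\eps_m>0$, and
Zhu~\cite{zhu2024} improved their estimate.  Shannon's fractional
bound~\cite{shannon1956} gives $\eps_m\leq1/m$.

\begin{theorem}\label{thm:path}
If two distinct nonadjacent vertices of $G$ are joined by a path of $m$
critical edges, not necessarily induced, then
\[
\Theta(G)\geq\alpha(G)+\frac{\eps_m}{2\ln(8/\eps_m)}.
\]
Consequently, if $\Theta(G)=\alpha(G)$, then every connected component
of the graph of critical edges is a clique of $G$.
\end{theorem}

The graph $\overline{C}_{2m+1}$ satisfies the hypothesis, with the path
$0,2,\ldots,2m$, and its gap is $\eps_m$.  Theorem~\ref{thm:path} is
therefore sharp up to the logarithmic factor.  The closest earlier
result we know is due to Laurent and Vargas~\cite{laurent2021}: the
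$\alpha$-critical graphs on which Schrijver's semidefinite bound
$\vartheta'$ equals $\alpha$ are the disjoint unions of cliques.  That
result concerns an upper bound on $\alpha$ and gives no lower bound on
$\Theta$.

Gao's code sizes depend on $h$ and $v$ only through $h+v$.  The reason
for Theorem~\ref{thm:main} is that the value of a gadget is governed by
$\min(h,v)$ instead.

\begin{theorem}\label{thm:gadget}
Let $(a,t,s,o,h,v)$ be nonnegative integers with $a=s=o+h+v$ and
$1\leq t\leq\mu$, where $\mu=\min(h,v)$.  Every graph $G$ containing a
gadget with these parameters satisfies
\[
\Theta(G)\geq a+\frac{t^2}{20\mu},
\]
and some such graph satisfies $\Theta(G)\leq a+t^2/\mu$.
\end{theorem}

The gadgets for $C_7$ in~\cite{gao2026,bpz2026} have $h$ close to $v$,
and we do not improve the record for $\Theta(C_7)$.  The lower bounds
are proved in Sections~\ref{sec:rings} through~\ref{sec:unbalanced}, and
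the upper bounds in Section~\ref{sec:upper}.

\section{Rings}\label{sec:rings}

Two vertex sets $S,S'$ are \textit{separated}, written $S\perp S'$, if no
point of $S$ is confusable with a point of $S'$.  Separated sets are
disjoint.  We write Cartesian products by juxtaposition, so that
$B^{i-1}PH^{n-i}$ is a set of words of length $n$.  A product of
independent sets is independent.  Two products are separated as soon as
their factors are separated in one position.

\begin{definition}[Ring]\label{def:ring}
Let $m\geq2$.  An \textit{$m$-ring} in $G$ is a sequence of independent
sets $A_0,\ldots,A_{2m}$ such that
\[
A_0\perp A_1,\quad A_1\perp A_2,\quad\ldots,\quad
A_{2m-1}\perp A_{2m},\quad A_{2m}\perp A_0.
\]
No condition is placed on the other pairs, which may intersect.  The
ring has \textit{parameters} $(a,t)$, where $1\leq t\leq a$, if
$|A_j|=t$ for even $j$ and $|A_j|=a-t$ for odd $j$.  We call a $2$-ring
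a \textit{pentagon} and write it as $(P,B,Q,H,V)$.
\end{definition}

\begin{lemma}\label{lem:critical}
If $r_0r_1\cdots r_m$ is a path of critical edges whose ends are distinct
and nonadjacent, then $G$ has an $m$-ring with parameters
$(\alpha(G),1)$.
\end{lemma}

\begin{proof}
Put $A_{2j}=\{r_j\}$.  After the edge $r_{j-1}r_j$ is deleted, there is
an independent set of size $\alpha(G)+1$, and it must contain both ends
of that edge.  Let $A_{2j-1}$ consist of its other $\alpha(G)-1$ points.
This set is separated from $\{r_{j-1}\}$ and from $\{r_j\}$.  Finally,
$A_{2m}\perp A_0$ by hypothesis.
\end{proof}

The next lemma lets us take $a\to\infty$ in every estimate.

\begin{lemma}[Padding]\label{lem:padding}
Let $G'$ be obtained from $G$ by adding $N$ isolated vertices.  Then
$\Theta(G')\leq\Theta(G)+N$.  Adding the new vertices to every
odd-indexed set of a ring in $G$ gives a ring in $G'$.
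\end{lemma}

\begin{proof}
Group the words of an independent set in $(G')^d$ by the positions and
values of their new letters.  Within a group, the remaining letters form
an independent set in a power of $G$.  Hence
\[
\alpha\bigl((G')^d\bigr)\leq\sum_{j=0}^d\binom djN^{d-j}\Theta(G)^j
=(\Theta(G)+N)^d.
\]
For the second assertion, an odd-indexed set is only required to be
separated from even-indexed sets, and these contain no new vertex.
\end{proof}

\section{The product lemma}\label{sec:product}

We first recall Shannon's five-word code~\cite{shannon1956}, with sets in
place of letters.  In this form it underlies the constructions
of~\cite{itty2026,gao2026}.

\begin{lemma}\label{lem:shannon}
If $(P,B,Q,H,V)$ is a pentagon in $G$, then
\[
BB\cup QV\cup HQ\cup VP\cup PH
\]
is an independent set in $G^2$ of size $|B|^2+(|P|+|Q|)(|H|+|V|)$.
\end{lemma}

\begin{proof}
Read the five products in cyclic order.  Consecutive products are
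separated in the first position.  The other five pairs are separated in
the second.
\end{proof}

This code is efficient when the five sets have comparable sizes.  The
pentagon from Lemma~\ref{lem:critical} has two large sets and three
singletons, so we first rebalance it in a power of $G$.  For $n\geq1$ and
$S\in\{B,H\}$, define
\begin{equation}\label{eq:sweep}
P_n=\bigcup_{i=1}^nB^{i-1}PH^{n-i},\qquad
Q_n^S=\bigcup_{i=1}^nB^{i-1}QS^{n-i},\qquad
V_n=\bigcup_{i=1}^nH^{i-1}VB^{n-i}.
\end{equation}
Combining rules for several separated families also appear in the
framework of Buys, Polak, and Zuiddam described in~\cite{tandon2026}.

\begin{lemma}\label{lem:product}
If $(P,B,Q,H,V)$ is a pentagon in $G$, then $(P_n,B^n,Q_n^S,H^n,V_n)$ is
a pentagon in $G^n$.  The $n$ terms of each union in \eqref{eq:sweep} are
pairwise separated.
\end{lemma}

\begin{proof}
For $i<j$, terms $i$ and $j$ of the same union are separated in position
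$i$, because $P\perp B$, $Q\perp B$, and $V\perp H$.  Thus all five sets
are independent.

Position $i$ also separates term $i$ of $P_n$ from $B^n$, term $i$ of
$Q_n^S$ from both $B^n$ and $H^n$, and term $i$ of $V_n$ from $H^n$.

Finally, compare term $i$ of $P_n$ with term $j$ of $V_n$ in position
$\max(i,j)$.  The two factors there are $P,V$ if $i=j$, they are $H,V$ if
$i<j$, and they are $P,B$ if $i>j$.  In each case they are separated.
\end{proof}

\section{A variable-length code and the constant $1/10$}
\label{sec:tenth}

The pentagon of Lemma~\ref{lem:product} omits the products with two or
more factors $Q$.  We recover this loss with a variable-length code.
Such codes were studied in the zero-error setting by Charpenay and
Le~Treust~\cite{charpenay2020}.  We need only a standard Kraft-type
inequality, whose proof we include.

Call two words of possibly different lengths \textit{separated} if their
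letters are nonconfusable in some position present in both.

\begin{lemma}\label{lem:kraft}
Let $D$ be a finite or infinite set of pairwise separated nonempty words.
Then $\sum_{w\in D}x^{-|w|}<1$ for every $x>\Theta(G)$.
\end{lemma}

\begin{proof}
Take two different finite sequences of words from $D$ with the same total
length $d$.  Their first differing terms start at the same position, so
the two concatenations are separated.  There are therefore at most
$\alpha(G^d)\leq\Theta(G)^d$ such sequences.  It follows that
\[
\sum_{k\geq1}\Bigl(\sum_{w\in D}x^{-|w|}\Bigr)^k
\leq\sum_{d\geq1}\bigl(\Theta(G)/x\bigr)^d<\infty.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:tenth}
If $G$ has a pentagon with parameters $(a,t)$, then
$\Theta(G)\geq a+t/10$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:padding} we may assume that $b=a-t$ is positive.  Fix
$n\geq2$ and put $\lambda=nt/b$.  In the pentagon
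$(P_n,B^n,Q_n^B,H^n,V_n)$, the sets $B^n,H^n$ have size $b^n$ and the
other three have size $\lambda b^n$.  Let $Y$ be the union of the five
sets.  Lemma~\ref{lem:shannon} gives an independent set
$C\subseteq Y\times Y$ with
\[
|C|=b^{2n}(1+2\lambda+2\lambda^2).
\]

Define a set of words of lengths $2,\ldots,n$ by
\[
Z=\bigcup_{1\leq i<\ell\leq n}B^{i-1}QB^{\ell-i-1}Q.
\]
Its words are pairwise separated.  Indeed, each term is independent, and
two different terms have a common position in which one has the factor
$Q$ and the other has $B$.

Every word of $Z$ is also separated from every word of $Y$.  The former
has letters from $Q$ in two of the first $n$ positions.  The latter has
letters from $B\cup H$ in all but at most one position, and
$Q\perp B\cup H$.

Now put
\[
D=Z\cup\{\,y\,z_1\cdots z_k\,y':
(y,y')\in C,\ k\geq0,\ z_1,\ldots,z_k\in Z\,\}.
\]
A word of $Z$ is separated from a word of the second kind by the initial
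block $y$.  Consider two words of the second kind built from different
data.  If their sequences $(z_1,\ldots,z_k)$ agree, their outer blocks
are aligned, and the independence of $C$ separates them.  Otherwise,
skip the initial block and the longest common initial part of the two
sequences.  The next blocks start at the same position.  They are either
two different words of $Z$, or one word of $Z$ and one of $Y$, and so
they are separated.  Thus different data give different, separated words.

For $x>\Theta(G)$, write
\[
\zeta(x)=\sum_{z\in Z}x^{-|z|}
=\sum_{\ell=2}^n(\ell-1)t^2b^{\ell-2}x^{-\ell}.
\]
Lemma~\ref{lem:kraft} gives $\zeta(x)<1$ and
$\zeta(x)+|C|x^{-2n}/(1-\zeta(x))<1$.  Hence
\begin{equation}\label{eq:kraft}
\zeta(x)+\sqrt{1+2\lambda+2\lambda^2}\,(b/x)^n<1.
\end{equation}

Suppose that $\Theta(G)<a+t/10$.  By Lemma~\ref{lem:padding}, this
inequality persists under padding, with $a$ increased accordingly.  For a
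large integer $k$, pad until $b=5tk$, and take
\[
n=3k,\qquad x=b+\rho t,\qquad\rho=1.1.
\]
Then $x=a+t/10$ exceeds the capacity, $\lambda=0.6$, and
$x/b=1+\rho/(5k)$.  As $k\to\infty$, we have
$(b/x)^n\to e^{-\rho\lambda}$ and
\[
\zeta(x)=\frac1{5k}\sum_{\ell=2}^{3k}\frac{\ell-1}{5k}
\Bigl(1+\frac{\rho}{5k}\Bigr)^{-\ell}
\longrightarrow\int_0^\lambda ue^{-\rho u}\,du
=\frac{1-(1+\rho\lambda)e^{-\rho\lambda}}{\rho^2}.
\]
Passing to the limit in \eqref{eq:kraft} and multiplying by
$\rho^2e^{\rho\lambda}$ yields
\[
1.21\sqrt{2.92}-1.66\leq0.21\,e^{0.66}.
\]
The left side exceeds $0.4076$ and the right side is less than $0.4064$,
a contradiction.
\end{proof}

Lemma~\ref{lem:critical} and Proposition~\ref{prop:tenth} prove the first
assertion of Theorem~\ref{thm:main}.  The second follows because a
connected graph that is not complete contains an induced path with two
edges.

In a power of a cycle, translation supplies the auxiliary set, so none
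has to be searched for.

\begin{corollary}\label{cor:cycle}
Let $k\geq5$.  If an independent set $I$ in $C_k^d$ has a private pair,
then
\[
\Theta(C_k)^d\geq|I|+\tfrac1{10}.
\]
In particular, a code attaining $\Theta(C_k)$ has no private pair.
\end{corollary}

\begin{proof}
Identify the vertices with $\Z_k^d$.  Let $rq$ be a private pair with
$r\in I$, and put $B=I\setminus\{r\}$ and $\delta=q-r$.  Since $B$ is
separated from $\{r,q\}$, its translate $B+\delta$ is separated from
$\{q,q+\delta\}$.  Some coordinate of $2\delta$ is $\pm2$, so $r$ and
$q+\delta$ are not confusable.  Hence
$(\{r\},B,\{q\},B+\delta,\{q+\delta\})$ is a pentagon with parameters
$(|I|,1)$.  Apply Proposition~\ref{prop:tenth} to $C_k^d$.
\end{proof}

\begin{remark}
Any one of the eight private pairs used in~\cite{itty2026} gives
$\Theta(C_7)^5\geq367.1$.  This exceeds the value
$\sqrt{134753}=367.08\ldots$ obtained there from all eight, although it
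is below Gao's bound.
\end{remark}

\section{Longer rings}\label{sec:long}

The construction of $Z$ used a single set $Q$ separated from both large
sets.  A longer ring need not contain such a set.  We rebalance it by
parity instead.  The resulting sizes resemble Gao's closed
forms~\cite{gao2026}.

\begin{lemma}\label{lem:parity}
Suppose that $G$ has an $m$-ring with parameters $(a,t)$, where
$a\geq2t$.  For every $n\geq1$, the graph $G^n$ has an $m$-ring in which
every set has size at least
\[
w_n=\frac{a^n-(a-2t)^n}{2}.
\]
\end{lemma}

\begin{proof}
For $1\leq j\leq2m$, let $F_j(1)$ be the member of the pair
$A_{j-1},A_j$ with even index, and let $F_j(0)$ be the member with odd
index.  Among three consecutive integers, any two of opposite parity are
consecutive.  Therefore
\begin{equation}\label{eq:frames}
F_j(1)\perp F_k(0)\qquad\text{whenever }|j-k|\leq1.
\end{equation}
We also have $F_1(1)=A_0\perp A_{2m}=F_{2m}(1)$.

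For $z\in\{0,1\}^n$ and $1\leq j\leq2m$, define a sequence of states by
\[
j_1=j,\qquad
j_{i+1}=
\begin{cases}
j_i,&z_i=0,\\
2m+1-j_i,&z_i=1,
\end{cases}
\]
and put $W_j(z)=F_{j_1}(z_1)\cdots F_{j_n}(z_n)$.  If $z\neq z'$ and
$|j-k|\leq1$, then
\begin{equation}\label{eq:first-difference}
W_j(z)\perp W_k(z').
\end{equation}
Indeed, at the first position where $z$ and $z'$ differ, the two states
still differ by at most one, so \eqref{eq:frames} applies.

Writing $|z|$ for the number of ones in $z$, set
\[
E_0=\bigcup_{|z|\text{ odd}}W_{2m}(z),\qquad
E_j=\bigcup_{|z|\equiv j\ (\mathrm{mod}\ 2)}W_j(z)
\quad(1\leq j\leq2m).
\]
By \eqref{eq:first-difference}, these sets are independent,
$E_j\perp E_{j+1}$ for $1\leq j<2m$, and $E_{2m}\perp E_0$.  Since
$|W_j(z)|=t^{|z|}(a-t)^{n-|z|}$, their sizes are
$(a^n\pm(a-2t)^n)/2\geq w_n$.

We still need $E_0\perp E_1$.  Let $|z|$ and $|z'|$ be odd.  Let $(j_i)$
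and $(k_i)$ be the state sequences of $W_1(z)$ and $W_{2m}(z')$.  Both
take values in $\{1,2m\}$, and $j_{n+1}=2m$ while $k_{n+1}=1$.

Suppose first that $j_i=k_i$ for some $i$, and take the largest such $i$.
Then $i\leq n$ and $j_{i+1}\neq k_{i+1}$, so $z_i\neq z_i'$.  Position
$i$ separates the two products, by \eqref{eq:frames}.

Suppose instead that $j_i\neq k_i$ for all $i$.  The states then always
switch together, so $z=z'$.  In any position with $z_i=1$, the two
factors are $A_0$ and $A_{2m}$, which are separated.
\end{proof}

\begin{proposition}\label{prop:long}
If $G$ has an $m$-ring with parameters $(a,t)$, then
\[
\Theta(G)\geq a+\frac{t\,\eps_m}{2\ln(8/\eps_m)}.
\]
\end{proposition}

\begin{proof}
Put $\gamma=\Theta(G)-a$ and $\eps=\eps_m$.  Pad the graph so that
$a\geq2t$.  By Lemma~\ref{lem:padding}, its capacity is at most
$a+\gamma$, with the new value of $a$ and the original $\gamma$.

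Two vertices of $\overline{C}_{2m+1}$ are nonconfusable exactly when they
are consecutive modulo $2m+1$.  Take an independent set in
$\overline{C}_{2m+1}^{\,d}$ and replace each word $(c_1,\ldots,c_d)$ by
the product $E_{c_1}\cdots E_{c_d}$ from Lemma~\ref{lem:parity}.  The
union of these products is independent, so
\[
(a+\gamma)^{nd}\geq
\alpha\bigl(\overline{C}_{2m+1}^{\,d}\bigr)\,w_n^d.
\]
Taking $d$-th roots and the supremum over $d$ gives
\[
\Bigl(1+\frac\gamma a\Bigr)^n\geq
\Bigl(1+\frac\eps2\Bigr)
\Bigl(1-\Bigl(1-\frac{2t}{a}\Bigr)^n\Bigr).
\]
Let $\lambda=\frac12\ln(8/\eps)$ and $n=\lfloor\lambda a/t\rfloor$, and
let $a\to\infty$ by further padding.  Since $0<\eps\leq1/2$, we obtain
\[
e^{\lambda\gamma/t}\geq
\Bigl(1+\frac\eps2\Bigr)\Bigl(1-\frac\eps8\Bigr)
\geq1+\frac\eps3\geq\frac1{1-\eps/4}\geq e^{\eps/4}.
\]
Thus $\gamma\geq t\eps/(4\lambda)$, as required.
\end{proof}

Together with Lemma~\ref{lem:critical}, this proves
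Theorem~\ref{thm:path}.

\begin{remark}
Suppose that some component of the graph of critical edges is not a
clique of $G$.  Take a path $r_0\cdots r_m$ of critical edges that is
shortest among those joining distinct nonadjacent vertices.  Then
$r_0,\ldots,r_{m-1}$ form a clique.  Hence $\Theta(G)-\alpha(G)$ is at
least a positive constant depending only on the clique number of $G$.
\end{remark}

\section{Unbalanced gadgets}\label{sec:unbalanced}

We recall Gao's definition~\cite{gao2026}.  Write $N(S)$ for the set of
vertices confusable with some point of $S$.  A gadget consists of:
\begin{enumerate}
\item an independent set $I$ of size $a$, with $t$ pairwise disjoint
private pairs;
\item a partition of their endpoints into two independent sets
$\PH,\PV$, each containing one endpoint of every pair;
\item an independent set $X$ of size $s$ that is disjoint from
$N(\PH)\cap N(\PV)$.
\end{enumerate}
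The other parameters are $h=|X\cap N(\PH)|$, $v=|X\cap N(\PV)|$, and
$o=s-h-v$.

Exchanging the transversals if necessary, assume that $v\leq h$.  The
gadget gives the pentagon
\[
P=\PH,\quad B=I\setminus(\PH\cup\PV),\quad Q=\PV,\quad
H=X\setminus N(Q),\quad V=X\cap N(Q).
\]
The set $H\cup Q$ is independent and has size $s-v+t$.  Thus the
hypothesis $t\leq\min(h,v)$ in Theorem~\ref{thm:gadget} is automatic when
$a=s=\alpha(G)$.

\begin{proposition}\label{prop:unbalanced}
If $G$ has a gadget with $s=a$ and $1\leq t\leq v\leq h$, then
$\Theta(G)\geq a+t^2/(20v)$.
\end{proposition}

\begin{proof}
Put $b=a-t$.  Apply Lemma~\ref{lem:product} with $S=H$, and enlarge $B^n$
to
\[
B^*=B^n\cup\bigcup_{i=1}^nB^{i-1}Q\,(X^{n-i}\setminus H^{n-i}).
\]
Term $i$ of this union is independent, and it is separated from $B^n$ in
position $i$.  For $j\neq i$, it is separated in position $\min(i,j)$
from term $j$ of each of $B^*$, $P_n$, and $Q_n^H$.  It is separated from
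term $i$ of $P_n$ and of $Q_n^H$ because $X^{n-i}$ is independent.  Hence
$(P_n,B^*,Q_n^H,H^n,V_n)$ is a pentagon.

Let $J=\sum_{i=1}^nb^{i-1}(a-v)^{n-i}$.  The identities
\[
(v-t)J=b^n-(a-v)^n,\qquad t\sum_{i=1}^nb^{i-1}a^{n-i}=a^n-b^n
\]
give
\[
|P_n|=|Q_n^H|=tJ,\qquad |B^*|=a^n-tJ,\qquad |H^n|+|V_n|=b^n+tJ.
\]
By Lemma~\ref{lem:shannon},
\begin{equation}\label{eq:unbalanced}
\alpha(G^{2n})\geq a^{2n}+tJ\bigl(3tJ-2(a^n-b^n)\bigr).
\end{equation}

Put $\gamma=\Theta(G)-a$ and $\tau=t/v\in(0,1]$.  For large $n$, add
isolated vertices to the graph, and to both $I$ and $X$, until $a=3vn$.
This leaves $t,h,v$ unchanged, and the capacity is at most $a+\gamma$.
As $n\to\infty$, we have $b^n/a^n\to e^{-\tau/3}$ and
\[
\frac{tJ}{a^n}\longrightarrow
L=\tau\int_0^{1/3}e^{-\tau y-(1/3-y)}\,dy.
\]
Dividing \eqref{eq:unbalanced} by $a^{2n}$ and taking the limit gives
\[
e^{2\gamma/(3v)}\geq1+L\bigl(3L-2(1-e^{-\tau/3})\bigr).
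\]
Let $u=(\tau/3)e^{-\tau/6}$, so that $u\geq0.282\,\tau$.  Jensen's
inequality gives $L\geq e^{-1/6}u\geq0.846\,u$.  Also,
\[
1-e^{-\tau/3}=u\,\frac{\sinh(\tau/6)}{\tau/6}\leq1.005\,u.
\]
Consequently,
\[
e^{2\gamma/(3v)}\geq1+0.846\cdot0.528\,u^2\geq1+0.035\,\tau^2.
\]
Using $\ln(1+y)\geq y/(1+y)$, we obtain
$2\gamma/(3v)\geq0.035\,\tau^2/1.035\geq\tau^2/30$.  Therefore
$\gamma\geq t^2/(20v)$.
\end{proof}

\begin{remark}[Comparison with Gao's recursion]\label{rem:gao}
Start from one gadget as in Theorem~\ref{thm:gadget}, and put
$\sigma=t/(h+v)\leq1/2$.  Gao's product~\cite{gao2026} satisfies
\begin{align*}
a_{12}&=(a_1-t_1)(a_2-t_2)+t_1s_2+s_1t_2,& s_{12}&=s_1s_2,\\
h_{12}+v_{12}&=(h_1+v_1)o_2+o_1(h_2+v_2),& t_{12}&=t_1o_2+o_1t_2.
\end{align*}
It therefore preserves the relation $t=\sigma(h+v)$.  The ratios $U=a/s$
and $T=t/s\leq\sigma$ obey
\[
U_{12}=(U_1-T_1)(U_2-T_2)+T_1+T_2,\qquad
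T_{12}=T_1+T_2-2T_1T_2/\sigma.
\]
By induction $U\geq1$, and so
$U_{12}\leq U_1U_2+T_1T_2\leq U_1U_2e^{T_1T_2}$.  It follows that
$\ln U+\sigma T/2$ is subadditive.  Every product tree thus yields a
capacity bound of at most
\[
a\,e^{\sigma t/(2a)}\leq a+\frac{t^2}{h+v}.
\]
Proposition~\ref{prop:unbalanced} exceeds this once $h+v>20\min(h,v)$.
The ratio of the two gains tends to infinity with $\max(h,v)/\min(h,v)$.
\end{remark}

\section{Upper bounds}\label{sec:upper}

We use Lov\'asz's bound~\cite{lovasz1979} in the following form.  Suppose
that the vertices $x$ of $G$ receive unit vectors $u_x$, with distinct
nonadjacent vertices receiving orthogonal vectors.  If
$\langle u_x,c\rangle\geq1$ for every $x$, then $\Theta(G)\leq\|c\|^2$.

Fix parameters as in Theorem~\ref{thm:gadget}.  Let $\Gamma$ have six
disjoint vertex classes $B,P,Q,O,H,V$, of sizes $a-t,t,t,o,h,v$,
respectively.  Join $B$ completely to $O\cup H\cup V$, join $P$
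completely to $H$, and join $Q$ completely to $V$.  Add a perfect
matching $p_iq_i$ between $P$ and $Q$.  The code $B\cup P$, the pairs
$p_iq_i$, the transversals $P,Q$, and the auxiliary set $O\cup H\cup V$
form a gadget with the given parameters.

\begin{lemma}\label{lem:theta}
Let $g>0$ and $\varphi,\psi\in[0,\pi/2]$, and put
$\kappa=\cos\varphi\cos\psi$.  Suppose that
\begin{equation}\label{eq:angles}
\sqrt g\cos\varphi+\sqrt h\sin\varphi=\sqrt t
=\sqrt g\cos\psi+\sqrt v\sin\psi
\end{equation}
and $g\geq t(1-\kappa)/(1+\kappa)$.  Then $\Theta(\Gamma)\leq a+g$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $e_O,e_H,e_V,f$ of $\R^4$, and set
\begin{gather*}
c=\sqrt o\,e_O+\sqrt h\,e_H+\sqrt v\,e_V+\sqrt g\,f,\\
e_P=\cos\varphi\,f+\sin\varphi\,e_H,\qquad
e_Q=\cos\psi\,f+\sin\psi\,e_V.
\end{gather*}
Then $\langle e_P,e_Q\rangle=\kappa$ and
$\langle c,e_P\rangle=\langle c,e_Q\rangle=\sqrt t$.  The vector
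$c'=c-\sqrt t\,(e_P+e_Q)/(1+\kappa)$ is orthogonal to $e_P$ and $e_Q$,
and
\[
\langle c,c'\rangle=\|c'\|^2=a+g-\frac{2t}{1+\kappa}\geq a-t>0.
\]
Put $e_B=c'/\|c'\|$.  Every class $S$ now satisfies
$\langle c,e_S\rangle\geq\sqrt{|S|}$.  Moreover, distinct classes that
were not joined in the definition of $\Gamma$ have orthogonal vectors.

Fix a unit vector $w\in\R^a$.  For each $1\leq k\leq a$, choose
orthonormal vectors $w_1^{(k)},\ldots,w_k^{(k)}$, each having inner
product $1/\sqrt k$ with $w$.  Give the $i$-th vertex of a class $S$ the
vector $e_S\otimes w_i^{(|S|)}$.  The second tensor factor makes distinct
vertices of one class orthogonal, and it does the same for $p_i,q_j$ with
$i\neq j$.  The first factor handles all other nonadjacent pairs.  Each
of these vectors has inner product at least $1$ with $c\otimes w$, whose
squared norm is $a+g$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:gadget}]
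The lower bound is Proposition~\ref{prop:unbalanced}.  For the upper
bound, take $g=t^2/\mu\leq t$.  The left side of \eqref{eq:angles} is at
most $\sqrt t$ at $\varphi=0$, and at least $\sqrt t$ when
$\sin^2\varphi=t/h$.  There is therefore a solution with
$\sin^2\varphi\leq t/\mu$.  Likewise, there is one with
$\sin^2\psi\leq t/\mu$.  Then $\kappa\geq1-t/\mu$, so
$t(1-\kappa)/(1+\kappa)\leq g$, and Lemma~\ref{lem:theta} applies.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Fix $g$ with $3-2\sqrt2<g<1$.  Take $t=v=1$, $o=0$, and $h=a-1$.  Since
$\sqrt2-1<\sqrt g<1$, the second equation in \eqref{eq:angles} has a
solution $\psi\in(0,\pi/4)$ that does not depend on $a$.  The first has a
solution with $\sin^2\varphi\leq1/h$.  As $a\to\infty$,
\[
\frac{1-\kappa}{1+\kappa}\longrightarrow\tan^2\frac\psi2
<\tan^2\frac\pi8=3-2\sqrt2<g.
\]
Hence $\Theta(\Gamma)\leq a+g$ for large $a$, and in particular
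$\alpha(\Gamma)=a$.  The three vertices of $P,Q,V$ form an induced path.
Deleting its first edge makes $B\cup P\cup Q$ independent, and deleting
its second makes $H\cup Q\cup V$ independent.  Both sets have size $a+1$,
so both edges are critical.
\end{proof}

We have not determined the optimal constants.  For an induced path of two
critical edges, the best constant lies between $1/10$ and $3-2\sqrt2$.
For connected noncomplete $\alpha$-critical graphs, it lies between
$1/10$ and $\sqrt5-2$, the gap of $C_5$~\cite{lovasz1979}.

\section{Verification}\label{sec:verification}

No proof above relies on a computer search.  The numerical steps in
Propositions~\ref{prop:tenth} and~\ref{prop:unbalanced} reduce to rational
arithmetic and the four estimates
\[
\sqrt{2.92}>1.7088,\qquad e^{0.66}<1.935,\qquad
e^{-1/6}>0.846,\qquad 6\sinh(1/6)<1.005.
\]
The first follows from $1.7088^2=2.91999744$, and the others follow from
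Taylor series.  The only outside results used in the three theorems are
Lov\'asz's bound and the inequalities $0<\eps_m\leq1/m$.

\section*{Statement on the use of large language models}

This note, including its proofs, was written by a large language model.
The proofs have not been checked in a proof assistant.

\end{document}
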